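\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Obs}{\mathrm{Obs}}

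\title{\textbf{Sufficient Conditions for the Stackelberg-Nash Null Controllability of Backward Stochastic Heat Equations with One Localized Leader}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
This paper deals with the Stackelberg-Nash null controllability of a backward stochastic heat equation with bounded random coefficients, whose followers track both the state and its martingale integrand. Elgrou and Oukdach obtained this property with two leaders, one of them acting on the whole domain, for large penalization parameters and under structural assumptions on the followers' functionals. We first show that, under the same structural assumptions, one localized leader is enough and the penalization parameters may be any positive numbers. For large parameters, and still with one leader, we then remove all the structural assumptions when the leader's region satisfies a pseudoconvexity condition. This condition always holds in dimension one. For an arbitrary leader's region and large parameters, the structural assumptions are needed only on a suitable set of arbitrarily small measure. The main tool is a Carleman estimate for a forward-backward pair in which the leading It\^o corrections of the two equations cancel.
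\end{abstract}

\section{Introduction}
Let $T>0$, and let $\cG\subset\mathbb{R}^N$ ($N\ge1$) be a bounded connected open set with a $C^4$ boundary $\Gamma$ and outward unit normal $\nu$. Let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$, and let $\{\mathcal{F}_t\}_{t\in[0,T]}$ be its augmented natural filtration. We fix a nonempty open set $\cG_0\subset\cG$, an integer $m\geq1$, and open sets $\cG_i,\cO_{i,d},\tO_{i,d}\subset\cG$ ($i=1,\dots,m$). We write $Q=(0,T)\times\cG$, $\Sigma=(0,T)\times\Gamma$ and $Q_0=(0,T)\times\cG_0$.

Our object is the backward stochastic heat equation
\begin{equation}\label{state}
\begin{cases}
dy+\Delta y\,dt=\left[a_1y+a_2Y+u\one_{\cG_0}+\sum_{i=1}^m v_i\one_{\cG_i}\right]dt+Y\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }\cG,
\end{cases}
\end{equation}
where $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\cG))$. The leader $u$ wants to achieve $y(0)=0$. Once $u$ is announced, the followers $v_1,\dots,v_m$ play a Nash equilibrium for the functionals
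\begin{equation}\label{Ji}
J_i=\frac12\,\E\iint_Q\left(\alpha_i\one_{\cO_{i,d}}|y-y_{i,d}|^2+\ta_i\one_{\tO_{i,d}}|Y-Y_{i,d}|^2+\beta_i\one_{\cG_i}|v_i|^2\right)dx\,dt,
\end{equation}
where $\alpha_i,\ta_i,\beta_i>0$ and $(y_{i,d},Y_{i,d})$ are given targets.

Elgrou and Oukdach \cite[Theorem 5.2]{EO} solved this problem after adding a second leader $u_2$, which acts on all of $\cG$ through the diffusion term $(Y+u_2)\,dW(t)$. Their theorem requires the $\beta_i$ to be large and, for every $i$,
\begin{equation}\label{EOass}
\tO_{i,d}=\cG,\qquad \ta_i=\alpha_i,\qquad \cO_{i,d}=\cO_d,\qquad \cO_d\cap\cG_0\neq\emptyset .
\end{equation}
They ask in \cite[Remark 5.1]{EO} whether \eqref{EOass} is necessary. We improve their theorem as follows, always with the single leader $u$.
\begin{enumerate}[(1)]
\item Under \eqref{EOass}, null controllability holds for all $\beta_i>0$ (Theorem \ref{thmA}). Thus neither the second leader nor the largeness of the $\beta_i$ is needed.
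\item If the $\beta_i$ are large and $\cG_0$ is admissible in the sense of Definition \ref{dfadm}, then all four conditions in \eqref{EOass} can be dropped (Theorem \ref{thmB}(a)). Every $\cG_0$ is admissible when $N=1$. In any dimension, the control regions of the multiplier method are admissible.
\item If the $\beta_i$ are large and the $\ta_i$ are proportional to the $\alpha_i$, then for any $\cG_0$ the conditions on the observation regions need only hold inside a suitable set of arbitrarily small measure (Theorem \ref{thmB}(b) and Remark \ref{rmkthin}).
\end{enumerate}

Hierarchical control of partial differential equations goes back to J.-L. Lions \cite{Lions94}. For deterministic parabolic equations, Stackelberg-Nash controllability to trajectories was proved in \cite{AFS} when the followers share an observation region that meets $\cG_0$. The paper \cite{AFGS} allows two observation regions, provided both meet $\cG_0$ and their traces on $\cG_0$ differ. See \cite{BMO} for dynamic boundary conditions and a discussion of these hypotheses.

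For forward stochastic parabolic equations, the Carleman approach of Tang and Zhang \cite{TZ} needs an additional control distributed over the whole diffusion term. One drift control suffices when the noise coefficient does not depend on $x$ \cite{Lu11}, or is analytic on the torus \cite{LW}. Huang and Liu \cite{HL} showed that one control can fail for a smooth coefficient, even when $N=1$. The additional control is also used in the hierarchical results of \cite{OBEM1,OBEM2,EO2}. It reappears for the backward equation in \cite{EO}, because the followers' optimality conditions are forward equations. A concluding remark of \cite{OBEM1} indicates that a backward system can be handled with one leader, but we know of no proof for the problem \eqref{state}--\eqref{Ji}.

Our proofs rest on two observations. First, under \eqref{EOass} the forward and backward components of the adjoint system have the same martingale integrand, up to a zero order term. The weighted identities behind the stochastic Carleman estimates of \cite{BRT,TZ} contain It\^o corrections, and we keep these exactly. Their leading parts have opposite signs for the two components, so they cancel when the identities are added. Second, the weight $e^{\ell}$ with $\ell=\lambda(w(x)-\lambda)/t$ can be a Carleman weight for the forward equation while satisfying $\ell_t>|\nabla\ell|^2$. This inequality is the one used in Aronson's weighted energy estimates \cite{Aronson}, and it lets us bound the backward components without observing them. We also use the auxiliary function of Fursikov and Imanuvilov \cite{FI}, the duality framework of \cite{EO}, and the usual way of removing a local term in a coupled system \cite{deT,AFS}.

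Section \ref{sec2} formulates the problem and states the main results. Section \ref{sec3} treats the Nash equilibrium, and Section \ref{sec4} reduces the main results to an observability inequality. The Carleman estimates are established in Section \ref{sec5}, and the observability inequality in Section \ref{sec6}. Section \ref{sec7} gives examples of admissible regions.

\section{Problem formulation and main results}\label{sec2}
We use the standard spaces of adapted processes (see \cite{LZ}) and put $\HH=L^2_{\mathcal F}(0,T;L^2(\cG))$. The controls $u\in L^2_{\mathcal F}(0,T;L^2(\cG_0))$ and $v_i\in L^2_{\mathcal F}(0,T;L^2(\cG_i))$ are extended by zero and viewed as elements of $\HH$. All equations carry homogeneous Dirichlet conditions. Their solutions are weak solutions in
\[
L^2_{\mathcal F}(\Omega;C([0,T];L^2))\cap L^2_{\mathcal F}(0,T;H^1_0),
\]
with martingale integrands in $L^2_{\mathcal F}(0,T;L^2)$. We refer to \cite{LZ} for well-posedness and the usual energy estimates. The letters $c,C$ denote positive constants that may change from line to line, and we often omit $dx\,dt$.

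For a given $u$, a \emph{Nash equilibrium} is a tuple $(v_1^*,\dots,v_m^*)$ such that each $v_i^*$ minimizes $J_i$ when the other followers play $v_k^*$, $k\ne i$. The leader's cost is $J(u)=\frac12\E\iint_{Q_0}u^2$.

\begin{df}\label{dfnull}
Let $M>0$ and $\rho(t)=e^{M/t}$. We call \eqref{state} optimally null controllable in the sense of Stackelberg-Nash, with weight $\rho$, if there is $C>0$ with the following property. For all $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\cG))$ and all targets with $\rho y_{i,d},\rho Y_{i,d}\in\HH$:
\begin{enumerate}[(i)]
\item every leader $u$ has exactly one Nash equilibrium;
\item the set of leaders whose equilibrium state satisfies $y(0)=0$ is nonempty, $J$ has a unique minimizer $\widehat u$ on this set, and
\begin{equation}\label{cost}
J(\widehat u)\le C\Big[\E|y_T|^2_{L^2(\cG)}+\sum_{i=1}^m\E\iint_Q\rho^2\big(\one_{\cO_{i,d}}y_{i,d}^2+\one_{\tO_{i,d}}Y_{i,d}^2\big)\Big].
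\end{equation}
\end{enumerate}
\end{df}

For a connected open set $\cD\subset\cG$, we say that \emph{condition $(A_\cD)$} holds if there are a number $\kappa>0$ and an open set $\cO_d\subset\cD$ such that, for every $i$,
\begin{equation}\label{AD}
\cD\subset\tO_{i,d},\qquad \alpha_i=\kappa\ta_i,\qquad \cO_{i,d}\cap\cD=\cO_d,\qquad\cO_d\cap\cG_0\ne\emptyset.
\end{equation}
Assumption \eqref{EOass} is condition $(A_\cG)$ with $\kappa=1$. Our first main result is the following.

\begin{thm}\label{thmA}
Assume $(A_\cG)$, and let $\beta_1,\dots,\beta_m>0$ be arbitrary. Then there is $M>0$ such that \eqref{state} is optimally null controllable in the sense of Stackelberg-Nash with weight $e^{M/t}$.
\end{thm}

The weight in \cite{EO} is also comparable to a function $e^{M/t}$. Taking $u_2=0$, we see that Theorem \ref{thmA} contains \cite[Theorem 5.2]{EO}.

To state the second result, let $e_{\min}(\cdot)$ denote the smallest eigenvalue of a symmetric matrix. For a $C^2$ function $w$ and $s\in\{-1,0,1\}$, set
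\[
P_s[w]=\nabla^2w(\nabla w,\nabla w)+\big(|\nabla w|^2+s\big)\,e_{\min}(\nabla^2w).
\]

\begin{df}\label{dfadm}
An open set $\cR\subset\cG$ is admissible if there is $w\in C^4(\overline\cG)$ such that
\[
|\nabla w|<1\ \text{ in }\overline\cG,\qquad \partial_\nu w\le0\ \text{ on }\Gamma,\qquad P_1[w]>0\ \text{ in }\overline\cG\setminus\cR .
\]
\end{df}

The last condition holds, in particular, wherever $\nabla^2w$ is positive definite. We measure the influence of the followers by
\[
\delta=\sum_{i=1}^m\frac{\alpha_i+\ta_i}{\beta_i}.
\]

\begin{thm}\label{thmB}
Assume one of the following:
\begin{enumerate}[(a)]
\item $\cG_0$ is admissible;
\item $(A_\cD)$ holds for a connected open set $\cD\subset\cG$ such that $\cG_0\cup\cD$ is admissible.
\end{enumerate}
Then there are $\delta_0,M>0$ such that, whenever $\delta\le\delta_0$, equation \eqref{state} is optimally null controllable in the sense of Stackelberg-Nash with weight $e^{M/t}$.

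In case (a), $\delta_0$, $M$ and the constant in \eqref{cost} depend only on $\cG$, $\cG_0$, $T$, $|a_1|_\infty$ and $|a_2|_\infty$. In case (b), they may also depend on $\cD$, $\cO_d$ and $\kappa$.
\end{thm}

\begin{rmk}
In case (a), the number of followers and the sets $\cG_i$, $\cO_{i,d}$, $\tO_{i,d}$ are arbitrary. For instance, the observation regions may be pairwise different, disjoint from $\cG_0$, and surround it. So none of the conditions in \eqref{EOass} is necessary. We do not claim that admissibility is necessary, and we do not treat arbitrary followers together with an arbitrary $\cG_0$ when $N\ge2$.
\end{rmk}

\section{Nash equilibrium: Well-posedness and characterization}\label{sec3}
For $f\in\HH$, let $\Lambda f=(y,Y)\in\HH^2$ be the solution of
\[
dy=(-\Delta y+a_1y+a_2Y+f)\,dt+Y\,dW(t),\qquad y(T)=0 .
\]
The energy estimate for this equation gives
\begin{equation}\label{backenergy}
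\E\int_t^T\!\!\int_\cG(y^2+Y^2)\le C\,\E\int_t^T\!\!\int_\cG f^2,\qquad 0\le t\le T,
\end{equation}
where $C$ depends only on $T$, $|a_1|_\infty$ and $|a_2|_\infty$. By It\^o's formula, $z=\Lambda^*(f_1,f_2)$ is the solution of
\begin{equation}\label{Lstar}
dz=(\Delta z-a_1z-f_1)\,dt-(a_2z+f_2)\,dW(t),\qquad z(0)=0 .
\end{equation}
We put $\mathbf d_i=(y_{i,d},Y_{i,d})$ and define
\[
\cN_i(y,Y)=\big(\alpha_i\one_{\cO_{i,d}}y,\ \ta_i\one_{\tO_{i,d}}Y\big),\qquad
\cM=\Id+\sum_{i=1}^m\frac1{\beta_i}\one_{\cG_i}\Lambda^*\cN_i\Lambda,\qquad
b=\sum_{i=1}^m\frac{\ta_i}{\beta_i}\one_{\cG_i}.
\]

\begin{prop}\label{propNash}
Assume that $(A_\cG)$ holds or that $\delta\|\Lambda\|^2<1$. Then $\cM$ is invertible on $\HH$, and every leader has a unique Nash equilibrium. If $(y,Y)$ denotes the corresponding state, the equilibrium is characterized by
\begin{equation}\label{nash}
v_i^*=-\frac1{\beta_i}\one_{\cG_i}\Lambda^*\cN_i\big((y,Y)-\mathbf d_i\big),\qquad i=1,\dots,m.
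\end{equation}
\end{prop}

\begin{proof}
We have $\|\cM-\Id\|\le\delta\|\Lambda\|^2$, so $\cM$ is invertible in the second case. Under $(A_\cG)$ we have $\cN_i=\ta_i\cN$, where $\cN(y,Y)=(\kappa\one_{\cO_d}y,Y)$. Hence $\cM=\Id+b\,\Xi$ with $\Xi=\Lambda^*\cN\Lambda$ self-adjoint and nonnegative. The operator $\Id+b^{1/2}\Xi b^{1/2}$ is therefore invertible, and
\[
\cM^{-1}=\Id-b^{1/2}\big(\Id+b^{1/2}\Xi b^{1/2}\big)^{-1}b^{1/2}\Xi .
\]

Each $J_i$ is convex and differentiable in $v_i$, and \eqref{nash} says that its derivative in $v_i$ vanishes. So \eqref{nash} characterizes the equilibria. Write $(y,Y)=\mathbf r+\Lambda v$, where $v=\sum_iv_i^*$ and $\mathbf r$ is the state without followers. Summing \eqref{nash} over $i$ gives
\[
\cM v=-\sum_{i=1}^m\frac1{\beta_i}\one_{\cG_i}\Lambda^*\cN_i(\mathbf r-\mathbf d_i).
\]
This determines $v$, and then \eqref{nash} determines each $v_i^*$. Conversely, let $v$ solve the last equation and define $v_i^*$ by \eqref{nash} with $(y,Y)=\mathbf r+\Lambda v$. Then $\sum_iv_i^*=v$, so $(v_1^*,\dots,v_m^*)$ is an equilibrium.
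\end{proof}

\section{Controllability and observability}\label{sec4}
From now on we work under one of the two hypotheses of Proposition \ref{propNash}. As in \cite{EO}, the adjoint system is
\begin{equation}\label{adj}
\begin{cases}
d\phi=(\Delta\phi-a_1\phi+F)\,dt+(-a_2\phi+\widetilde F)\,dW(t)&\text{in }Q,\\
d\psi_i=\big(-\Delta\psi_i+a_1\psi_i+a_2\Psi_i+\beta_i^{-1}\one_{\cG_i}\phi\big)\,dt+\Psi_i\,dW(t)&\text{in }Q,\\
\phi(0)=\phi_0,\quad\psi_i(T)=0,\quad i=1,\dots,m,&\text{in }\cG,
\end{cases}
\end{equation}
where $\phi_0\in L^2(\cG)$ and
\[
F=\sum_{i=1}^m\alpha_i\one_{\cO_{i,d}}\psi_i,\qquad\widetilde F=\sum_{i=1}^m\ta_i\one_{\tO_{i,d}}\Psi_i .
\]
Let $\phi^0$ solve the first equation with $F=\widetilde F=0$ and initial value $\phi_0$. By \eqref{Lstar}, system \eqref{adj} is equivalent to
\begin{equation}\label{adjop}
(\psi_i,\Psi_i)=\beta_i^{-1}\Lambda(\one_{\cG_i}\phi),\qquad\cM^*\phi=\phi^0 .
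\end{equation}
It therefore has a unique solution. We write $\Obs=\E\iint_{Q_0}\phi^2$. The next result is a variant of the sufficiency part of \cite[Theorem 4.5]{EO}.

\begin{prop}\label{propdual}
Let $\rho=e^{M/t}$, and suppose that all solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\E|\phi(T)|^2_{L^2(\cG)}+\E\iint_Q\rho^{-2}\phi^2\le C\,\Obs .
\end{equation}
Then \eqref{state} is optimally null controllable in the sense of Stackelberg-Nash with weight $\rho$. The constant in \eqref{cost} depends only on the constants in \eqref{backenergy} and \eqref{obs} and on an upper bound for $\delta$.
\end{prop}

\begin{proof}
Let $(y,Y)$ be the equilibrium state of a leader $u$. Since $\mathcal F_0$ is trivial, $y(0)$ is deterministic. It\^o's formula gives
\[
\E\langle y_T,\phi(T)\rangle_{L^2(\cG)}-\langle y(0),\phi_0\rangle_{L^2(\cG)}
=\langle u,\phi\rangle_\HH+\sum_{i=1}^m\Big[\langle v_i^*,\phi\rangle_\HH+\langle\cN_i(y,Y),(\psi_i,\Psi_i)\rangle_{\HH^2}\Big].
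\]
By \eqref{nash} and \eqref{adjop}, the $i$th bracket equals $\langle\cN_i\mathbf d_i,(\psi_i,\Psi_i)\rangle_{\HH^2}$. Hence $y(0)=0$ if and only if
\begin{equation}\label{moment}
\langle u,\one_{\cG_0}\phi\rangle_\HH=\mathcal L(\phi_0):=\E\langle y_T,\phi(T)\rangle_{L^2(\cG)}-\sum_{i=1}^m\langle\cN_i\mathbf d_i,(\psi_i,\Psi_i)\rangle_{\HH^2}\quad\text{for all }\phi_0\in L^2(\cG).
\end{equation}
Multiply \eqref{backenergy} by $(\rho^{-2})'(t)\ge0$ and integrate over $(0,T)$. Since $\rho^{-2}(0^+)=0$, this gives $|\rho^{-1}\Lambda f|_{\HH^2}\le C|\rho^{-1}f|_\HH$. In particular,
\[
|\rho^{-1}(\psi_i,\Psi_i)|_{\HH^2}\le C\beta_i^{-1}|\rho^{-1}\phi|_\HH .
\]
Let $B$ be the bracket in \eqref{cost}. Then \eqref{obs} yields $|\mathcal L(\phi_0)|\le C(1+\delta)B^{1/2}\,\Obs^{1/2}$. So $\one_{\cG_0}\phi\mapsto\mathcal L(\phi_0)$ is a well-defined bounded linear form on the subspace $\{\one_{\cG_0}\phi:\phi_0\in L^2(\cG)\}$ of $L^2_{\mathcal F}(0,T;L^2(\cG_0))$. Its Riesz representative $\widehat u$ in the closure of this subspace satisfies \eqref{moment} and \eqref{cost}. Any other solution $u$ of \eqref{moment} has $u-\widehat u$ orthogonal to $\widehat u$, so $\widehat u$ is the unique minimizer of $J$.
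\end{proof}

The following two propositions are proved in Section \ref{sec6}.

\begin{prop}\label{obsA}
Assume $(A_\cG)$. For any $\beta_1,\dots,\beta_m>0$, inequality \eqref{obs} holds for some $M,C>0$.
\end{prop}

\begin{prop}\label{obsB}
Assume (a) or (b) of Theorem \ref{thmB}. There are $\delta_0,M,C>0$, with the dependence stated in that theorem, such that $\delta_0\|\Lambda\|^2<1$ and \eqref{obs} holds whenever $\delta\le\delta_0$.
\end{prop}

Together with Propositions \ref{propNash} and \ref{propdual}, they give Theorems \ref{thmA} and \ref{thmB}, respectively.

\section{Carleman estimates}\label{sec5}
\subsection{Weight functions}
Let $U\subset\cG$ be a connected open set with a $C^4$ boundary, let $\cB\subset U$ be open, and let $w\in C^4(\overline U)$. For $\lambda\ge1$ we use two types of weights $\theta=e^\ell$, indexed by $j\in\{0,1\}$:
\begin{equation}\label{weights}
\begin{aligned}
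&\text{type }j=0:&&\gamma=\frac{\lambda}{t(T-t)^2},&&\ell=\gamma w,\quad\text{where we require }w<0\text{ in }\overline U;\\
&\text{type }j=1:&&\gamma=\frac\lambda t,&&\ell=\gamma\,(w-\lambda).
\end{aligned}
\end{equation}
In this section, constants do not depend on $\lambda$. Direct differentiation gives
\begin{equation}\label{w1}
\gamma\ge c\lambda,\qquad|\gamma'|+|\ell_t-j\gamma^2|+|\nabla\ell_t|\le\frac C\lambda\gamma^2,\qquad|\ell_{tt}|\le\frac C\lambda\gamma^3 .
\end{equation}
For large $\lambda$ we also have
\begin{equation}\label{w2}
\theta\le e^{-c\gamma},\qquad\ell_t\ge-C\lambda^{-1/2}\gamma^{3/2}.
\end{equation}
For type $1$, the second inequality holds because $\ell_t=\gamma^2(1-w/\lambda)\ge0$. For type $0$, it follows from $w<0$ and $\gamma'\le2\gamma/(T-t)\le2(T/\lambda)^{1/2}\gamma^{3/2}$; this is the reason for the factor $(T-t)^2$ in \eqref{weights}. By the first inequality, each function $\gamma^n\theta$ with $n\geq0$ is bounded uniformly in $\lambda$, and tends to $0$ uniformly in $x$ as $t\to0$.

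In this section, $\iint$ is the integral over $(0,T)\times U$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(U)$. We set
\begin{gather*}
I(z)=\E\iint\theta^2\big(\gamma^3z^2+\gamma|\nabla z|^2\big),\qquad L(z)=\E\int_0^T\!\!\int_\cB\theta^2\gamma^3z^2,\\
E(z,k,Z)=\E\int_{T/2}^T\int_U\big(z^2+|\nabla z|^2+k^2+|\nabla k|^2+Z^2\big).
\end{gather*}

If $\cB\Subset U$ is nonempty, there is a function $\eta\in C^4(\overline U)$ such that
\begin{equation}\label{eta}
\eta>0\ \text{ in }U,\qquad\eta=0\ \text{ on }\partial U,\qquad|\nabla\eta|>0\ \text{ in }\overline U\setminus\cB ;
\end{equation}
see \cite{FI}, and \cite{TZ,EO} for this formulation.

\begin{lm}\label{lmsteep}
Let $\eta$ satisfy \eqref{eta}. There is $\mu>0$ such that, for all $\tau\ge1$ and $\tau'\in\mathbb R$, the function $w=\tau e^{\mu\eta}-\tau'$ satisfies $\partial_\nu w\le0$ on $\partial U$ and $P_s[w]>0$ in $\overline U\setminus\cB$ for $s=-1,0,1$.
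\end{lm}

\begin{proof}
With $\xi=\tau\mu e^{\mu\eta}$, we have $\nabla w=\xi\nabla\eta$ and $\nabla^2w=\xi(\mu\nabla\eta\otimes\nabla\eta+\nabla^2\eta)$. The boundary condition follows from \eqref{eta}. Let $C_\eta$ bound the operator norm of $\nabla^2\eta$, so that $e_{\min}(\nabla^2w)\ge-C_\eta\xi$. For large $\mu$, we have $|\nabla w|\ge1$ in $\overline U\setminus\cB$, and hence $0\le|\nabla w|^2+s\le2|\nabla w|^2$ there. On that set we get
\[
P_s[w]\ge\xi|\nabla w|^2\big(\mu|\nabla\eta|^2-3C_\eta\big),
\]
which is positive for large $\mu$.
\end{proof}

\subsection{A weighted inequality with its exact It\^o correction}
For a process $Z$, put
\[
\cT(Z)=\E\iint\big(|\nabla(\theta Z)|^2-|\nabla\ell|^2\theta^2Z^2\big).
\]
The point of the next lemma is that $\cT(Z)$ appears with the exact coefficient $\sigma$.

\begin{lm}\label{lmbasic}
Let $\sigma\in\{1,-1\}$, and consider a weight of type $j$ with $\partial_\nu w\le0$ on $\partial U$ and $P_{\sigma j}[w]>0$ in $\overline U\setminus\cB$. There are $c,C,\lambda_0>0$ with the following property. Let
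\[
z\in L^2_{\mathcal F}(0,T;H^2(U)\cap H^1_0(U)),\qquad Z\in L^2_{\mathcal F}(0,T;H^1_0(U)),\qquad f\in L^2_{\mathcal F}(0,T;L^2(U))
\]
vanish for $t$ outside a compact subset of $(0,T)$ and satisfy $dz=(\sigma\Delta z+f)\,dt+Z\,dW(t)$. Then, for $\lambda\ge\lambda_0$,
\begin{equation}\label{basic}
c\,I(z)+\E\iint\big(c\gamma^{3/2}+\ell_t\big)\theta^2Z^2\le\sigma\,\cT(Z)+C\,\E\iint\theta^2f^2+C\,L(z).
\end{equation}
\end{lm}

\begin{proof}
\textbf{Step 1.} Put $X=\theta z$ and
\[
V=|\nabla\ell|^2+\sigma\ell_t,\qquad SX=-\Delta X-VX,\qquad AX=2\nabla\ell\cdot\nabla X+(\Delta\ell)X .
\]
Then
\begin{equation}\label{eqX}
dX=\big[-\sigma(SX+AX)+\theta f\big]dt+\theta Z\,dW(t).
\end{equation}
We apply It\^o's formula to $\int_U(|\nabla X|^2-VX^2)\,dx$. For the gradient part we use the version of \cite{KR} in the triple $H^2\cap H_0^1\subset H^1_0\subset L^2$. It also gives $X\in L^2_{\mathcal F}(\Omega;C([0,T];H^1_0(U)))$, so the stochastic integrals have mean zero. We obtain
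\[
0=\E\int_0^T2\big\langle SX,-\sigma(SX+AX)+\theta f\big\rangle dt-\E\iint V_tX^2+\E\iint\big(|\nabla(\theta Z)|^2-V\theta^2Z^2\big).
\]
After multiplication by $\sigma$, this reads
\begin{equation}\label{ident}
\E\int_0^T\big(2\|SX\|^2+\mathcal C\big)dt+\E\iint\ell_t\theta^2Z^2=\sigma\,\cT(Z)+2\sigma\,\E\int_0^T\langle SX,\theta f\rangle dt,
\end{equation}
where $\mathcal C=2\langle SX,AX\rangle+\sigma\int_UV_tX^2\,dx$.

\textbf{Step 2.} Since $X=0$ on $\partial U$, integration by parts gives
\[
\mathcal C=4\int_U\nabla^2\ell(\nabla X,\nabla X)+\int_U\big(2\nabla V\cdot\nabla\ell-\Delta^2\ell+\sigma V_t\big)X^2-2\int_{\partial U}\partial_\nu\ell\,|\partial_\nu X|^2 .
\]
The boundary contribution is nonnegative. By \eqref{w1},
\begin{align*}
V&=\gamma^2\big(|\nabla w|^2+\sigma j\big)+O(\gamma^2/\lambda),\\
2\nabla V\cdot\nabla\ell-\Delta^2\ell+\sigma V_t&=4\gamma^3\nabla^2w(\nabla w,\nabla w)+O(\gamma^3/\lambda).
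\end{align*}
The function $e_{\min}(\nabla^2w)$ is continuous. For $\varepsilon>0$ we can therefore choose $q\in C^\infty(\overline U)$ with $\varepsilon\le e_{\min}(\nabla^2w)-q\le2\varepsilon$. By the hypothesis on $P_{\sigma j}[w]$, we can fix $\varepsilon$ so small that
\[
\nabla^2w-q\,\Id\ge\varepsilon\,\Id\ \text{ in }\overline U,\qquad\nabla^2w(\nabla w,\nabla w)+q\big(|\nabla w|^2+\sigma j\big)\ge\varepsilon\ \text{ in }\overline U\setminus\cB .
\]
We also have $\int_Uq|\nabla X|^2=\langle SX,qX\rangle+\int_U(qV+\frac12\Delta q)X^2$. Consequently,
\[
\mathcal C\ge4\gamma\langle SX,qX\rangle+4\varepsilon\gamma\|\nabla X\|^2+\Big(4\varepsilon-\frac C\lambda\Big)\gamma^3\|X\|^2-C\gamma^3\int_\cB X^2 .
\]
Insert this into \eqref{ident} and use
\[
|4\gamma\langle SX,qX\rangle|\le\tfrac12\|SX\|^2+C\gamma^2\|X\|^2,\qquad2|\langle SX,\theta f\rangle|\le\tfrac12\|SX\|^2+2\|\theta f\|^2 .
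\]
For large $\lambda$, we find
\begin{equation}\label{b1}
\begin{aligned}
&\E\int_0^T\big(\|SX\|^2+\varepsilon\gamma\|\nabla X\|^2+\varepsilon\gamma^3\|X\|^2\big)dt+\E\iint\ell_t\theta^2Z^2\\
&\qquad\le\sigma\,\cT(Z)+2\,\E\iint\theta^2f^2+C\,L(z).
\end{aligned}
\end{equation}

\textbf{Step 3.} Apply It\^o's formula to $\gamma^{3/2}\|X\|^2$. By \eqref{eqX}, \eqref{w1} and $\langle AX,X\rangle=0$,
\begin{align*}
\E\iint\gamma^{3/2}\theta^2Z^2&=\E\int_0^T\Big[2\gamma^{3/2}\langle\sigma SX-\theta f,X\rangle-(\gamma^{3/2})'\|X\|^2\Big]dt\\
&\le\E\int_0^T\big(\|SX\|^2+\|\theta f\|^2+C\gamma^3\|X\|^2\big)dt .
\end{align*}
Add a small multiple of this inequality to \eqref{b1}. Since $\theta^2|\nabla z|^2\le2|\nabla X|^2+C\gamma^2X^2$, we obtain \eqref{basic}.
\end{proof}

\subsection{A Carleman estimate for a forward-backward pair}
\begin{prop}\label{proppair}
Consider a weight of type $j$ with $\partial_\nu w\le0$ on $\partial U$, and with $P_j[w]>0$ and $P_{-j}[w]>0$ in $\overline U\setminus\cB$. There are $C,\lambda_0>0$ with the following property. Let $f_1,f_2,g,Z\in L^2_{\mathcal F}(0,T;L^2(U))$, and let $z,k$ be weak solutions in $(0,T)\times U$ of
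\begin{equation}\label{pair}
dz=(\Delta z+f_1)\,dt+(Z+g)\,dW(t),\qquad dk=(-\Delta k+f_2)\,dt+Z\,dW(t).
\end{equation}
Then, for $\lambda\ge\lambda_0$,
\begin{equation}\label{carl}
\begin{aligned}
&I(z)+I(k)+\E\iint\theta^2\gamma^{3/2}Z^2\\
&\qquad\le C\Big[\E\iint\theta^2\big(f_1^2+f_2^2+\gamma^2g^2\big)+L(z)+L(k)+jE(z,k,Z)\Big].
\end{aligned}
\end{equation}
If $k=Z=f_2=0$, it suffices to assume $\partial_\nu w\le 0$ and the condition on $P_j[w]$.
\end{prop}

For $j=0$, the process $Z$ does not appear on the right-hand side of \eqref{carl}, in contrast with the estimate of \cite{TZ} for a single backward equation. For $j=0$ and $k=Z=f_2=0$, \eqref{carl} is the estimate of Liu \cite[Theorem 1.1]{Liu}, with a slightly different time weight.

\begin{proof}
\textbf{Step 1.} We remove $g$ by subtracting a damped stochastic convolution. By \eqref{w1}, there is $C_0>0$, independent of $\lambda$, such that
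\[
2\gamma'/\gamma+2\ell_t+4|\nabla\ell|^2+\gamma^2\le2C_0\gamma^2 .
\]
Let $\vartheta$ be a primitive of $C_0\gamma^2$ on $(0,T)$, let $e^{t\Delta}$ be the Dirichlet heat semigroup on $U$, and set
\[
p(t)=\int_0^te^{\vartheta(s)-\vartheta(t)}e^{(t-s)\Delta}g(s)\,dW(s),\qquad0<t<T .
\]
Then $\E\|p(t)\|^2\le\E\iint g^2$. On compact subintervals of $(0,T)$, $p$ is a weak solution of
\[
dp=(\Delta p-C_0\gamma^2p)\,dt+g\,dW(t).
\]
The drift of $\|\gamma\theta p\|^2$ is
\[
\int_U\gamma^2\theta^2\Big[\big(2\gamma'/\gamma+2\ell_t-2C_0\gamma^2\big)p^2-2|\nabla p|^2-4p\nabla\ell\cdot\nabla p+g^2\Big]\le\int_U\gamma^2\theta^2\big(g^2-\gamma^2p^2-|\nabla p|^2\big).
\]
We integrate over $(t_1,t_2)$, take expectations, and let $t_1\to0$ and $t_2\to T$. Since $\E\|\gamma\theta p(t_1)\|^2\to0$, we get
\begin{equation}\label{pest}
\E\iint\theta^2\big(\gamma^4p^2+\gamma^2|\nabla p|^2\big)\le\E\iint\theta^2\gamma^2g^2 .
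\end{equation}

\textbf{Step 2.} Let $r=z-p$ and $\chi\in C_c^\infty(0,T)$, with $0\le\chi\le1$. Then
\[
d(\chi r)=\big(\Delta(\chi r)+F_1\big)dt+\chi Z\,dW(t),\qquad d(\chi k)=\big(-\Delta(\chi k)+F_2\big)dt+\chi Z\,dW(t),
\]
where $F_1=\chi(f_1+C_0\gamma^2p)+\chi'r$ and $F_2=\chi f_2+\chi'k$ belong to $L^2_{\mathcal F}(0,T;L^2(U))$.

We check the regularity required in Lemma \ref{lmbasic}. Take an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$ in $U$, with eigenvalues $\omega_n$. Let $r_n,k_n,Z_n,F_{1,n},F_{2,n}$ be the coordinates of $\chi r,\chi k,\chi Z,F_1,F_2$. The scalar It\^o formula gives
\[
\E\int_0^T\big(2\omega_nk_n^2+2k_nF_{2,n}+Z_n^2\big)dt=0=\E\int_0^T\big(-2\omega_nr_n^2+2r_nF_{1,n}+Z_n^2\big)dt .
\]
Multiplying by $\omega_n$ and using Young's inequality, we get
\[
\E\int_0^T\big(\omega_n^2k_n^2+\omega_nZ_n^2\big)dt\le\E\int_0^TF_{2,n}^2\,dt,\qquad\E\int_0^T\omega_n^2r_n^2\,dt\le\E\int_0^T\big(F_{1,n}^2+\omega_nZ_n^2\big)dt .
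\]
Summation over $n$ and elliptic regularity show that $\chi Z\in L^2_{\mathcal F}(0,T;H^1_0(U))$ and $\chi r,\chi k\in L^2_{\mathcal F}(0,T;H^2(U)\cap H^1_0(U))$.

\textbf{Step 3.} Apply Lemma \ref{lmbasic} to $\chi r$ with $\sigma=1$ and to $\chi k$ with $\sigma=-1$, and add the two inequalities. The terms $\cT(\chi Z)$ and $-\cT(\chi Z)$ cancel. By \eqref{w2}, $c\gamma^{3/2}+\ell_t\ge\frac c2\gamma^{3/2}$ for large $\lambda$. Using also \eqref{pest}, we obtain
\begin{equation}\label{cut}
\begin{aligned}
&I(\chi z)+I(\chi k)+\E\iint\theta^2\gamma^{3/2}\chi^2Z^2\\
&\qquad\le C\Big[\E\iint\theta^2\big(f_1^2+f_2^2+\gamma^2g^2\big)+L(z)+L(k)+\E\iint\theta^2|\chi'|^2(r^2+k^2)\Big],
\end{aligned}
\end{equation}
with $C$ independent of $\chi$. If $k=Z=f_2=0$, only the case $\sigma=1$ of the lemma is used.

It remains to remove $\chi$. If $j=0$, take $\chi=\chi_n$ equal to $1$ on $[2/n,T-2/n]$, with $|\chi_n'|\le Cn$. Then $|\chi_n'|\le C\gamma$, and $\E\iint\theta^2\gamma^2(r^2+k^2)<\infty$ by \eqref{w2} and \eqref{pest}. So the last term of \eqref{cut} tends to zero by dominated convergence, and Fatou's lemma gives \eqref{carl}.

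If $j=1$, take $\chi_n$ as before near $t=0$, equal to $1$ on $[2/n,T/2]$, and independent of $n$ on $[T/2,T]$. In the limit, the last term of \eqref{cut} is at most $CE(z,k,Z)+C\,\E\iint\theta^2p^2$, and \eqref{pest} applies again. Finally, the part of the left-hand side of \eqref{carl} over $(T/2,T)$ is at most $CE(z,k,Z)$, by \eqref{w2}. This proves \eqref{carl}.
\end{proof}

\subsection{A Carleman estimate for the system \eqref{adj}}
For a solution of \eqref{adj}, set $(h,H)=\sum_{i=1}^m\ta_i(\psi_i,\Psi_i)$. If $(A_\cD)$ holds, then in $(0,T)\times\cD$
\begin{equation}\label{red}
\begin{cases}
d\phi=(\Delta\phi-a_1\phi+\kappa\one_{\cO_d}h)\,dt+(H-a_2\phi)\,dW(t),\\
dh=(-\Delta h+a_1h+a_2H+b\phi)\,dt+H\,dW(t).
\end{cases}
\end{equation}

\begin{lm}\label{lmadj}
Assume $(A_\cD)$. Let $U\subset\cD$, let $\cB\Subset\cB'\Subset U\cap\cO_d\cap\cG_0$ be balls, and consider a weight of type $j$ with $w$ as in Lemma \ref{lmsteep}. Suppose that either $U=\cG$ and $\zeta\equiv1$, or $\zeta\in C^\infty_c(U)$ and $\zeta=1$ on $\cB'$. Then, for $\lambda\geq\lambda_0$, every solution of \eqref{adj} satisfies
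\begin{equation}\label{carladj}
I(\zeta\phi)+I(\zeta h)\le C\Big[\Obs+jE(\phi,h,H)+\E\int_0^T\!\!\int_{\operatorname{supp}\nabla\zeta}\theta^2\big(\phi^2+|\nabla\phi|^2+h^2+|\nabla h|^2\big)\Big].
\end{equation}
The constants $C,\lambda_0$ depend only on $U$, $\cB$, $\cB'$, $w$, $\zeta$, $T$, $\kappa$ and on upper bounds for $|a_1|$, $|a_2|$ and $b$.
\end{lm}

\begin{proof}
By \eqref{red}, the triple $(z,k,Z)=(\zeta\phi,\zeta h,\zeta H)$ solves \eqref{pair} with $g=-a_2z$ and
\[
f_1=-a_1z+\kappa\one_{\cO_d}k-2\nabla\zeta\cdot\nabla\phi-\phi\Delta\zeta,\qquad f_2=a_1k+a_2Z+bz+2\nabla\zeta\cdot\nabla h+h\Delta\zeta .
\]
We apply \eqref{carl}. For large $\lambda$, its left-hand side absorbs $C\,\E\iint\theta^2(\gamma^2z^2+k^2+Z^2)$. Moreover, $L(z)\le C\,\Obs$. This proves \eqref{carladj} with the additional term $CL(h)$ on the right.

To remove that term, take $\zeta_0\in C_c^\infty(\cB')$ with $\zeta_0\ge0$ and $\zeta_0=1$ on $\cB$, and set $\xi=\zeta_0\theta^2\gamma^3$. We apply It\^o's formula to $\int_U\xi h\phi\,dx$, which vanishes at $t=0$ and at $t=T$. By \eqref{red}, the terms containing $a_1$ and $a_2$ cancel. After an integration by parts, we find
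\begin{equation}\label{local}
\E\iint\xi\big(\kappa h^2+b\phi^2+H^2\big)=-\E\iint\phi\,\big[(\xi_t+\Delta\xi)h+2\nabla\xi\cdot\nabla h\big].
\end{equation}
By \eqref{w1}, $|\xi_t|+|\Delta\xi|\le C\theta^2\gamma^5\one_{\cB'}$ and $|\nabla\xi|\le C\theta^2\gamma^4\one_{\cB'}$. Recall that $b\ge0$ and that $\zeta=1$ on $\cB'$. Young's inequality then gives, for every $\varepsilon>0$,
\[
L(h)\le\varepsilon I(\zeta h)+\frac C\varepsilon\,\E\int_0^T\!\!\int_{\cB'}\theta^2\gamma^7\phi^2\le\varepsilon I(\zeta h)+\frac C\varepsilon\,\Obs .
\]
A small $\varepsilon$ yields \eqref{carladj}.
\end{proof}

\section{Proof of the observability inequality \eqref{obs}}\label{sec6}
We shall use the energy estimate for the first equation of \eqref{adj}: for $0\le t_0<T$,
\begin{equation}\label{forenergy}
\sup_{t_0\le t\le T}\E|\phi(t)|^2_{L^2(\cG)}+\E\int_{t_0}^T\!\!\int_\cG|\nabla\phi|^2\le C\Big[\E|\phi(t_0)|^2_{L^2(\cG)}+\E\int_{t_0}^T\!\!\int_\cG\big(F^2+\widetilde F^2\big)\Big].
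\end{equation}

\subsection{Arbitrary penalization parameters}
\begin{proof}[Proof of Proposition \ref{obsA}]
Choose balls $\cB\Subset\cB'\Subset\cO_d\cap\cG_0$. Apply Lemma \ref{lmadj} with $U=\cD=\cG$, $\zeta\equiv1$, $j=0$ and $w=e^{\mu\eta}-2e^{\mu|\eta|_\infty}$. For a fixed large $\lambda$, it gives $I(\phi)+I(h)\le C\,\Obs$.

Let $M=4\lambda|w|_\infty/T^2$. Then $\theta\ge e^{-M/t}=\rho^{-1}$ for $t\le T/2$, and hence
\begin{equation}\label{early}
\E\int_0^{T/2}\!\!\int_\cG\rho^{-2}(\phi^2+h^2)\le C\,\Obs .
\end{equation}
In particular, there is $t_0\in(T/4,T/2)$ such that
\[
\E|\phi(t_0)|^2_{L^2(\cG)}+\E|h(t_0)|^2_{L^2(\cG)}\le C\,\Obs .
\]
Now apply It\^o's formula to $\langle h,\phi\rangle_{L^2(\cG)}$ on $(t_0,T)$. By \eqref{red} and $h(T)=0$,
\[
\E\int_{t_0}^T\!\!\int_\cG\big(\kappa\one_{\cO_d}h^2+b\phi^2+H^2\big)=-\E\langle h(t_0),\phi(t_0)\rangle_{L^2(\cG)}\le C\,\Obs .
\]
Here $F=\kappa\one_{\cO_d}h$ and $\widetilde F=H$. So \eqref{forenergy} gives $\sup_{t_0\le t\le T}\E|\phi(t)|^2_{L^2(\cG)}\le C\,\Obs$. Together with \eqref{early}, this proves \eqref{obs}.
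\end{proof}

\subsection{Admissible regions}
\begin{proof}[Proof of Proposition \ref{obsB}]
We assume from the start that $\delta\le1$ and $\delta\|\Lambda\|^2\le1/2$. In particular, $0\le b\le1$. Let $\cR=\cG_0$ in case (a) and $\cR=\cG_0\cup\cD$ in case (b), and let $w$ be given by Definition \ref{dfadm}. The symbols $\gamma,\ell,\theta,I$ refer to the weight of type $1$ built from $w$ on $U=\cG$. We write $E=E(\phi,h,H)$, computed on $\cG$.

All constants below have the dependence stated in Theorem \ref{thmB}; in particular, they do not depend on $\delta$. In Steps 1--3, they do not depend on $\lambda$ either.

\textbf{Step 1.} We estimate the backward components. The process $X=\gamma\theta\psi_i$ vanishes at $t=0$ and at $t=T$. It\^o's formula for $|X|^2_{L^2(\cG)}$ gives
\begin{align*}
&\E\iint_Q\Big[2|\nabla X|^2+2\Big(\ell_t+\frac{\gamma'}\gamma-|\nabla\ell|^2\Big)X^2+\gamma^2\theta^2\Psi_i^2\Big]\\
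&\qquad=-2\,\E\iint_Q X\Big(a_1X+a_2\gamma\theta\Psi_i+\frac{\gamma\theta}{\beta_i}\one_{\cG_i}\phi\Big).
\end{align*}
Since $\max_{\overline\cG}|\nabla w|<1$, we have for large $\lambda$
\[
\ell_t+\frac{\gamma'}\gamma-|\nabla\ell|^2=\gamma^2\Big(1-|\nabla w|^2-\frac w\lambda-\frac1{\lambda\gamma}\Big)\ge c\gamma^2 .
\]
By Young's inequality, and after increasing $\lambda$,
\[
\E\iint_Q\big(|\nabla X|^2+\gamma^2X^2+\gamma^2\theta^2\Psi_i^2\big)\le\frac C{\beta_i^2}\,\E\iint_Q\theta^2\phi^2 .
\]
Also $\gamma^2\theta^2|\nabla\psi_i|^2\le2|\nabla X|^2+C\gamma^2X^2$. Summing over $i$ with Minkowski's inequality, we conclude that
\begin{equation}\label{foll}
\E\iint_Q\theta^2\gamma^2\big(F^2+\widetilde F^2+h^2+|\nabla h|^2+H^2\big)\le C\delta^2\,\E\iint_Q\theta^2\phi^2 .
\end{equation}

\textbf{Step 2.} The set $\{x\in\overline\cG:P_1[w](x)\le0\}$ is a compact subset of $\cR$. Let $\cB_0\Subset\cR$ be an open set containing it. Apply Proposition \ref{proppair} with $\cB=\cB_0$, $j=1$ and
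\begin{equation}\label{choice}
z=\phi,\qquad f_1=-a_1\phi+F,\qquad g=-a_2\phi+\widetilde F,\qquad k=Z=f_2=0 .
\end{equation}
By \eqref{foll}, the source terms are at most $C\,\E\iint_Q\theta^2\gamma^2\phi^2\le C\lambda^{-1}I(\phi)$. Put $\cK=\overline{\cB_0}\setminus\cG_0$. For large $\lambda$, we get
\begin{equation}\label{st2}
I(\phi)\le C\Big[\Obs+E+\E\int_0^T\!\!\int_\cK\theta^2\gamma^3\phi^2\Big].
\end{equation}

\textbf{Step 3.} We claim that, for large $\lambda$,
\begin{equation}\label{st3}
I(\phi)\le C\,(\Obs+E).
\end{equation}
In case (a) the set $\cK$ is empty, and \eqref{st3} is \eqref{st2}.

In case (b), $\cK$ is a compact subset of $\cD$. Choose balls $\cB\Subset\cB'\Subset\cO_d\cap\cG_0$. Since $\cD$ is connected, there is a smooth connected open set $U$ with $\cK\cup\overline{\cB'}\subset U\Subset\cD$. Let $\eta$ and $\mu$ be as in Lemma \ref{lmsteep} for $U$ and $\cB$, and let $3\varepsilon>0$ be the minimum of $\eta$ on $\cK\cup\overline{\cB'}$. Take $\zeta\in C^\infty_c(U)$ equal to $1$ on $\{\eta\ge\varepsilon\}$, and set
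\[
w_1=\tau\big(e^{\mu\eta}-e^{2\mu\varepsilon}\big).
\]
Fix $\tau\geq1$ so large that $w_1\ge w$ on $\{\eta\ge3\varepsilon\}$ and $w_1\le w$ on $\{\eta\le\varepsilon\}$. Let $\theta_1$ be the weight of type $1$ built from $w_1$, with the same $\lambda$. Then $\theta\le\theta_1$ and $\zeta=1$ on $\cK$, while $\theta_1\le\theta$ on $\operatorname{supp}\nabla\zeta$. Lemma \ref{lmadj}, applied with $\theta_1$, and \eqref{foll} give
\begin{align*}
\E\int_0^T\!\!\int_\cK\theta^2\gamma^3\phi^2&\le C\Big[\Obs+E+\E\iint_Q\theta^2\big(\phi^2+|\nabla\phi|^2+h^2+|\nabla h|^2\big)\Big]\\
&\le C\big[\Obs+E+\lambda^{-1}I(\phi)\big].
\end{align*}
Inserting this into \eqref{st2} proves \eqref{st3} for large $\lambda$.

\textbf{Step 4.} We now fix $\lambda$ and put $M=\lambda(\lambda+|w|_\infty)$, so that $\theta\ge e^{-M/t}=\rho^{-1}$. It remains to estimate $E$.

Let $\widehat\theta,\widehat\gamma$ define a weight of type $0$ on $\cG$, with parameter $\widehat\lambda$. We build it from a negative function given by Lemma \ref{lmsteep} for a ball compactly contained in $\cG_0$. By \eqref{w2} and $\widehat\gamma\ge\widehat\lambda/(T^2t)$, we have for large $\widehat\lambda$
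\[
\widehat\theta\le\widehat\gamma\,\widehat\theta\le Ce^{-c\widehat\gamma/2}\le Ce^{-M/t}\le C\theta .
\]
Apply Proposition \ref{proppair} with this weight and the choice \eqref{choice}. Fix $\widehat\lambda$ so large that the terms containing $a_1\phi$ and $a_2\phi$ are absorbed. By \eqref{foll},
\[
\E\iint_Q\widehat\theta^{\,2}\widehat\gamma^3\phi^2\le C\Big[\Obs+\E\iint_Q\theta^2\big(F^2+\widetilde F^2\big)\Big]\le C\big[\Obs+\delta^2I(\phi)\big].
\]
Hence there is $t_0\in(T/4,T/2)$ with $\E|\phi(t_0)|^2_{L^2(\cG)}\le C[\Obs+\delta^2I(\phi)]$. Since $\theta\gamma\ge c$ for $t\ge T/4$, estimate \eqref{foll} also gives
\[
\E\int_{T/4}^T\int_\cG\big(F^2+\widetilde F^2+h^2+|\nabla h|^2+H^2\big)\le C\delta^2I(\phi).
\]
With \eqref{forenergy}, these two bounds yield
\begin{equation}\label{st4}
\E|\phi(T)|^2_{L^2(\cG)}+E\le C\big[\Obs+\delta^2I(\phi)\big].
\end{equation}
From \eqref{st3} and \eqref{st4}, we get $I(\phi)\le C\,\Obs+C\delta^2I(\phi)$. The quantity $I(\phi)$ is finite, so $I(\phi)\le C\,\Obs$ whenever $\delta\le\delta_0$ with $\delta_0$ small. Together with \eqref{st4} and $\rho^{-1}\le\theta$, this proves \eqref{obs}.
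\end{proof}

\section{Illustrative examples}\label{sec7}
An open subset of $\cG$ that contains an admissible set is itself admissible. The next result gives three families of admissible sets. The second consists of the regions used in the multiplier method for the wave equation \cite{Lions88}.

\begin{prop}\label{propex}
An open set $\cR\subset\cG$ is admissible in each of the following cases.
\begin{enumerate}[(i)]
\item $N=1$ and $\cR\ne\emptyset$.
\item $\cR=\cG\cap\mathcal V$, where $\mathcal V\subset\mathbb R^N$ is an open neighborhood of $\Gamma_0=\{x\in\Gamma:(x-x_0)\cdot\nu(x)\ge0\}$ for some $x_0\in\mathbb R^N$.
\item $N\ge2$, $\cG$ is the unit ball, and $\cR$ contains the sphere $\{|x|=r_0\}$ for some $r_0\in(1/\sqrt2,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Write $\cG=(x_-,x_+)$, and take $x_1<x_2$ with $[x_1,x_2]\subset\cR$. Choose a smooth function equal to $(x-x_-)^2$ on $[x_-,x_1]$ and to $(x-x_+)^2$ on $[x_2,x_+]$. A small positive multiple of it satisfies Definition \ref{dfadm}.

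(ii) Let $d$ be the distance to $\Gamma$, which is $C^4$ in $\overline\cG$ near $\Gamma$, and let $R=\max_{\overline\cG}|x-x_0|$. Take $\zeta\in C_c^\infty(\mathcal V)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Gamma_0$. Take $g\in C_c^\infty(\mathbb R)$ with $g(0)=0$ and $g'(0)=g''(0)=1$. Fix $\varepsilon>0$ with $\varepsilon R(1+2|g'|_\infty)<1$, and put
\[
w=\varepsilon\Big(\frac12|x-x_0|^2+\frac{2R}n\,\zeta^2g(nd)\Big).
\]
For large $n$, we have $w\in C^4(\overline\cG)$ and $|\nabla w|<1$. In $\cG\setminus\mathcal V$ we have $\nabla^2w=\varepsilon\,\Id$, so $P_1[w]>0$ there.

It remains to consider the points of $\Gamma$. There, $\partial_\nu w=\varepsilon\big((x-x_0)\cdot\nu-2R\zeta^2\big)$ is negative and independent of $n$. So $\partial_\nu w\le-c_1$ on $\Gamma$ for some $c_1>0$. Still on $\Gamma$, Young's inequality gives for large $n$
\begin{align*}
\varepsilon^{-1}\nabla^2w&=\Id+2R\big[n\zeta^2\,\nu\otimes\nu+\zeta^2\nabla^2d-2\zeta(\nabla\zeta\otimes\nu+\nu\otimes\nabla\zeta)\big]\\
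&\ge\big(\tfrac12-C_1\zeta^2\big)\Id+Rn\zeta^2\,\nu\otimes\nu,
\end{align*}
with $C_1$ independent of $n$. Since $1\le2|\nabla w|^2+1\le3$, it follows that
\[
\varepsilon^{-1}P_1[w]\ge\tfrac12+\zeta^2\big(Rnc_1^2-3C_1\big),
\]
which is positive for large $n$.

(iii) Choose $r_1\in(0,r_0)$ with $\{r_1\le|x|\le r_0\}\subset\cR$. Since $r_0^{-2}<2$, for small $\varepsilon>0$ the function
\[
p(r)=\big((1+\varepsilon)r^{-2-\varepsilon}-1\big)^{1/2}
\]
takes values in $(0,1)$ on $[r_0,1]$. It satisfies $pp'=-(1+\frac\varepsilon2)(1+p^2)/r$. Let $w$ be a smooth radial function with $|w'|<1$, such that $w'(r)=r/2$ on $[0,r_1]$ and $w'(r)=-p(r)$ on $[r_0,1]$. Then $\partial_\nu w<0$ on $\Gamma$, and $\nabla^2w=\frac12\Id$ for $r\le r_1$. For $r\ge r_0$, the eigenvalues of $\nabla^2w$ are $-p'>0$ in the radial direction and $-p/r<0$ in the tangential directions. Hence
\[
P_1[w]=-p'p^2-(1+p^2)\frac pr=\frac{\varepsilon\,p\,(1+p^2)}{2r}>0 .\qedhere
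\]
\end{proof}

In case (iii), $\cR$ may stay away from $\Gamma$, and then it misses the rays that travel close to $\Gamma$. So admissibility does not imply the geometric control condition for the wave equation.

\begin{rmk}\label{rmkthin}
Let $\cG_0$ be arbitrary. By Proposition \ref{propex}(ii), every collar $\{x\in\cG:d(x)<\varepsilon\}$ is admissible. Join each of its finitely many components to a fixed point of $\cG_0$ by a thin tube in $\cG$. This produces a connected admissible set $\cD$ that meets $\cG_0$ and has arbitrarily small measure. By Theorem \ref{thmB}(b), for small $\delta$ it suffices to require \eqref{AD} for this $\cD$. The observation regions are then unrestricted in $\cG\setminus\cD$.
\end{rmk}

\begin{rmk}
Suppose that $a_1$ is deterministic and $a_2=0$. If $(\phi;\psi_i,\Psi_i)$ solves \eqref{adj}, so does $(\E\phi;\E\psi_i,0)$. By uniqueness, the solutions of \eqref{adj} are deterministic and $\Psi_i=0$. After the change $t\mapsto T-t$, \eqref{adj} becomes the adjoint system of the deterministic linear problem of \cite{AFS,AFGS}. Proposition \ref{obsB} therefore gives the observability inequality for that problem with no condition on the followers' regions, provided $\cG_0$ is admissible and the $\beta_i$ are large.
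\end{rmk}

\end{document}
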